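# Near-Minimax Regret for Semi-Parametric Contextual Bandits with Per-Arm Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for recommendation combine a part shared by all arms with a separate parameter for each arm. With $L$ arms, $T$ rounds, $D$ bits of shared parameters and $k$ bits per arm, general contextual bandit algorithms guarantee regret of order $\sqrt{LT(D+kL)}$, which is linear in $L$. We show when this cost can be avoided. Assume that the model is well specified, rewards are bounded, and the per-arm class has eluder dimension $d$ once the shared parameter is fixed. The dependence on the shared parameter may be arbitrary. Our algorithm, Audited UCB, has regret $\tilde O(\sqrt{LTk(D+d)})$ for every feature sequence fixed in advance. The same bound holds for features that react to the agent, provided a random half of the rounds is hidden from them. When $k$, $d$ and $\log_2L$ are at most $D$, the minimax regret of the worst such model is $\min\{T,\sqrt{LT(D+k\min\{D,L\})}\}$ up to logarithmic factors. If features may react to every round, $\min\{D,L\}$ must be replaced by $L$. The algorithm enumerates the parameter sets and is not computationally efficient.

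## 1 Introduction

A recommender with a large catalogue has to generalize across items and also learn what is particular to each. Peng *et al.* [2019] formalized this as a semi-parametric contextual bandit. Arm $a$ has mean reward $g(\theta^*,x_{t,a})+b_a^*$, where $\theta^*$ is shared, $b_a^*$ belongs to the arm, and the features $x_{t,a}$ evolve over time. For linear $g$, their regret bound adds a parametric term to a non-parametric term of order $\sqrt{LT}$. Their framework allows any $g$, but needs a confidence radius for it, which they supply only in the linear case.

In practice the shared part is a neural network, and the arm's parameter is an embedding that interacts with it. The mean reward is then $f(\theta^*,b_a^*,x_{t,a})$. Does regret of order $\sqrt L$ survive?

General theory suggests that it does not. If $\theta^*$ takes $D$ bits and each $b_a^*$ takes $k$ bits, the reward class $\mathcal F$ has $\log_2|\mathcal F|=D+kL$. The standard rate $\sqrt{LT\log|\mathcal F|}$ then pays for the arms twice, once as actions and once as parameters. It is vacuous until $T$ exceeds $kL^2$.

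In this paper we show that the answer depends on how the features evolve. Let $d$ be the eluder dimension of one arm's class when the shared parameter is known. For well-specified finite models with bounded rewards and $k,d,\log_2L\le D$, we obtain the following worst-case rates, up to logarithmic factors and capped at $T$ (Theorem 6.3).

| Features | Minimax regret |
|---|---|
| Fixed in advance | $\sqrt{LT(D+k\min\{D,L\})}$ |
| React to a random half of the rounds | $\sqrt{LT(D+k\min\{D,L\})}$ |
| React to every round | $\sqrt{LT(D+kL)}$ |

In the first two rows the agent pays for at most $D$ embeddings, however large the catalogue. For $D\le L$ this improves the general bound by a factor of about $\sqrt{L/D}$. The third row can be forced by features that contain running click statistics.

The difficulty is that an arm may say nothing about $\theta^*$ until it has been played enough to learn its own parameter. Even exploration pays this cost for all $L$ arms. We instead test the arms at rates proportional to $1,\frac12,\dots,\frac1L$, assigned in a hidden random order. An error spread over many arms is caught on a heavily tested one, and an error concentrated on a few arms is large enough to be caught at a low rate.

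## 2 Related Work

There are three relevant groups of results: semi-parametric bandits, bandits with general reward classes, and model selection.

Firstly, linear models with shared and per-arm parameters are studied in [Li *et al.*, 2010; Ou *et al.*, 2019; Peng *et al.*, 2019; Das and Sinha, 2024]. There the features multiplying an arm's parameter are known, whereas here they depend on $\theta^*$. In statistics the $b_a^*$ are called incidental parameters [Neyman and Scott, 1948].

Secondly, regret $\tilde O(\sqrt{LT\log|\mathcal F|})$ is attainable for every finite class and is optimal for the worst class [Agarwal *et al.*, 2012; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022]. This is the best earlier bound we know for an arbitrary large shared class. Optimistic methods [Russo and Van Roy, 2013] pay for the eluder dimension of the whole model, which can be exponential in the input dimension even for one ReLU unit [Li *et al.*, 2022]. Jin [2026] proved a polynomial gap between oblivious and adaptive features in linear bandits. Our Theorem 6.2 also builds features from the agent's posterior, in a different construction.

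Thirdly, one can run a base algorithm for each value of $\theta$. Corralling and regret balancing pay polynomially in the number of base algorithms [Agarwal *et al.*, 2017; Pacchiano *et al.*, 2020]. For linear models, Moradipari *et al.* [2022] pay logarithmically. However, their bound contains the square root of $L$ times the total dimension, so it is again linear in $L$ here.

Our method uses several known tools: inverse gap weighting [Abe and Long, 1999], weighted majority [Littlestone and Warmuth, 1994], and mixtures of test martingales [Ramdas *et al.*, 2023]. Lemma 4.2 is a permutation form of the principle behind priority and precision sampling [Duffield *et al.*, 2007; Andoni *et al.*, 2011].

## 3 Semi-Parametric Contextual Bandit with Embeddings

Let $L,T\ge2$. A *model* is a known function $f:\Theta\times\mathcal B\times\mathcal X\to[0,1]$ with $|\Theta|\le2^D$ and $|\mathcal B|\le2^k$, where $D,k\ge1$. The parameters $\theta^*\in\Theta$ and $b_1^*,\dots,b_L^*\in\mathcal B$ are unknown. In round $t$ the agent sees $x_t=(x_{t,a})_{a\in[L]}$, plays $a_t$, and receives $r_t\in[0,1]$. Define
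$$\mu_t(a)=f(\theta^*,b_a^*,x_{t,a}),\qquad \mathrm R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$

Given everything before it, $r_t$ has a law that depends only on $(t,x_t,a_t)$, with mean within $1/T$ of $\mu_t(a_t)$. This slack lets us discretize continuous parameters. By Hoeffding's lemma, $\eta_t=r_t-\mu_t(a_t)$ satisfies
$$\mathbb E[e^{s\eta_t}\mid\text{past},x_t,a_t]\le e^{s^2/8+2/T}\qquad(|s|\le2).\tag{1}$$

We distinguish three kinds of features. Each may use randomness independent of everything else.

- **Exogenous.** The sequence $x_1,\dots,x_T$ is fixed in advance.
- **Shielded.** After $x_t$ is fixed, a fair coin marks the round as *logged* or *held out*. The agent sees the coin before acting. Later features may depend arbitrarily on earlier features and coins, and on the actions and rewards of logged rounds.
- **Responsive.** Features may depend on the whole history.

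Exogenous features are a special case of shielded ones, since the agent can toss the coins itself.

Following Russo and Van Roy [2013], call $x$ *$\alpha$-independent* of $x_1,\dots,x_n$ for a class $\mathcal H$ if some $h,h'\in\mathcal H$ have $\sum_i(h(x_i)-h'(x_i))^2\le\alpha^2$ and $|h(x)-h'(x)|>\alpha$. The eluder dimension $\dim_E(\mathcal H,\alpha)$ is the greatest length of a sequence in which, for some $\alpha'\ge\alpha$, every element is $\alpha'$-independent of its predecessors. We set
$$d=\max_\theta\ \dim_E\big(\{f(\theta,b,\cdot):b\in\mathcal B\},1/T\big).$$
This places no restriction on how $f$ varies with $\theta$.

Write $\iota=\ln(LT)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides powers of $\iota$. We use Ville's inequality in the following form. If a nonnegative process starts at 1 and grows in conditional expectation by a factor of at most $e^{2/T}$ per round, then it reaches $y$ within $T$ rounds with probability at most $e^2/y$.

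## 4 Audited UCB Framework

Throughout this section the features are shielded. Audited UCB (AUCB) takes as input a way to form confidence intervals when $\theta$ is known.

An *interval rule* gives, for each $\theta$ and $a$, a centre $m_t^\theta(a)\in[0,1]$ and a radius $\rho_t^\theta(a)\in[0,1]$. Both are functions of $x_t$ and the earlier logged rounds. Denote the resulting closed interval by $I_t^\theta(a)$. The rule is *valid* if, with probability at least $1-1/T$, we have $\mu_t(a)\in I_t^{\theta^*}(a)$ for all $t$ and $a$. Nothing is required for $\theta\ne\theta^*$. Let
$$S=\sum_{t\text{ logged}}\rho_t^{\theta^*}(a_t).$$
This is the sum of radii that controls the regret of UCB when $\theta^*$ is known.

AUCB runs in epochs, each with a fixed distribution $q$ on $\Theta$. Let $m_t(a)$ be a $q$-median of the centres $m_t^\theta(a)$. Let $\rho_t(a)$ be an upper quartile of the radii, so that
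$$q\{\theta:\rho_t^\theta(a)>\rho_t(a)\}\le\tfrac14\le q\{\theta:\rho_t^\theta(a)\ge\rho_t(a)\}.$$
All ties are broken deterministically. Define
$$U_t(a)=m_t(a)+2\rho_t(a),\qquad \hat a_t=\arg\max_aU_t(a),\qquad V_t=U_t(\hat a_t),$$
$$\Delta_t(a)=V_t-m_t(a)-\rho_t(a),\qquad \omega_t(a)=\frac{\varepsilon}{\varepsilon+\Delta_t(a)}.\tag{2}$$
Note that $\Delta_t(a)\ge\rho_t(a)$, with equality at $\hat a_t$.

The statistic $\Psi(\theta,\theta',a,b)$ below measures how much better the pair $(\theta',b)$ predicts arm $a$ than the intervals of $\theta$ allow.

---

**Algorithm 1: AUCB**

Set $Z=L\iota^2(k+\iota)$, $\varepsilon=\sqrt{ZD/T}$, $\Gamma=Z/\varepsilon$ and $h=\sum_{i=1}^L1/i$. Initialize $W(\theta)=1/|\Theta|$.

At the start of each epoch, let $q\propto W$ and draw a fresh uniform permutation $\sigma$ of $[L]$. Empty the flagged set $F$, and set all $G(\theta)$ and $\Psi(\theta,\theta',a,b)$ to zero.

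In each round $t$:

1. *Aggregate.* Compute (2) using all $\theta$, flagged or not.

2. *If the round is logged,* play $\hat a_t$. For each $\theta\notin F$, add $\rho_t^\theta(\hat a_t)$ to $G(\theta)$.

3. *If the round is held out,* choose arm $a$ for an *audit* with probability $\omega_t(a)/(h\sigma(a))$. With the remaining probability, play $\hat a_t$ and ignore the reward. To audit $a$, play it. Then, for all $\theta\notin F$, $\theta'\in\Theta$ and $b\in\mathcal B$, add
$$(r_t-z)^2-(r_t-y)^2$$
to $\Psi(\theta,\theta',a,b)$. Here $y=f(\theta',b,x_{t,a})$, and $z$ is the point of $I_t^\theta(a)$ nearest to $y$.

4. *Flag.* Let $Y(\theta,\theta')=\frac1{L|\mathcal B|}\sum_{a,b}e^{\Psi(\theta,\theta',a,b)}$. Add $\theta$ to $F$ if
$$G(\theta)\ge\Gamma\qquad\text{or}\qquad\sum_{\theta'}q(\theta')Y(\theta,\theta')\ge T^2.$$

5. *Reweight.* If $q(F)\ge1/8$ or $t=T$, end the epoch. For every $\theta'$, set
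$$H(\theta')=\frac1{eT^2}\sum_\theta q(\theta)Y(\theta,\theta'),\qquad W(\theta')\leftarrow W(\theta')\Big(1-\tfrac12\mathbf 1\{\theta'\in F\}+\tfrac1{32}H(\theta')\Big).$$

---

A candidate loses weight if its intervals are too wide or are refuted. It gains weight by refuting other candidates. This gain lets us pay for identifying $\theta^*$ once over the whole run, rather than once per epoch.

For the analysis, define
$$v_t(a)=\big(|\mu_t(a)-m_t(a)|-\rho_t(a)\big)_+,\qquad Q_t=\sum_a\omega_t(a)v_t(a)^2,\qquad p_t(a)=\frac{\omega_t(a)}{2h\sigma(a)}.$$
Thus $v_t(a)\le1$ is the amount by which the aggregated interval misses the mean, and $p_t(a)$ is the probability that round $t$ audits $a$. Let $\mathcal T_j$ be the set of rounds in epoch $j$. Let $\gamma_j=\ln(1+H(\theta^*)/32)$, evaluated at the end of that epoch.

**Lemma 4.1.** *Given the past, $\sigma$ and $x_t$, the expected regret of round $t$ is at most*
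$$4\rho_t(\hat a_t)+4\varepsilon+\min\{1,Q_t/(2\varepsilon)\}.$$

*Proof.* Drop the index $t$ and put $\kappa(a)=\varepsilon+\omega(a)v(a)^2/(4\varepsilon)$. By the AM–GM inequality,
$$v(a)\le\varepsilon+\Delta(a)+\frac{v(a)^2}{4(\varepsilon+\Delta(a))}=\Delta(a)+\kappa(a).$$
We also have $|\mu(a)-m(a)|\le\rho(a)+v(a)$, $m(a)+\rho(a)=V-\Delta(a)$ and $\rho(a)\le\Delta(a)$. Therefore
$$V-4\Delta(a)-\kappa(a)\le\mu(a)\le V+\kappa(a).\tag{3}$$
So playing $a$ costs at most $4\Delta(a)+2\varepsilon+Q/(2\varepsilon)$. Now use $\Delta(\hat a)=\rho(\hat a)$ and $\sum_ap(a)\Delta(a)\le\varepsilon/2$. The minimum with 1 is allowed because the regret of a round is at most 1. □

The next two lemmas bound the error summed over *all* arms by the error that audits encounter on *one* arm.

**Lemma 4.2.** *Fix $u\in[0,\infty)^L$ and $\delta\in(0,1)$, and let $\sigma$ be a uniform permutation. With probability at least $1-\delta$,*
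$$\sum_au(a)\le L\big(1+\ln(1/\delta)\big)\max_a\frac{u(a)}{\sigma(a)}.$$

*Proof.* Assume $u\ne0$. Let $y=\sum_au(a)/(L(1+\ln(1/\delta)))$ and $n_a=\lfloor u(a)/y\rfloor$. Then $\sum_an_a\ge L\ln(1/\delta)$. The claim fails exactly when $\sigma(a)>n_a$ for all $a$.

Order the arms so that $n_1\ge\dots\ge n_L$. Failure is impossible if $n_1\ge L$. Otherwise, given that $\sigma(i)>n_i$ for all $i<a$, the values $1,\dots,n_a$ are still unused. Hence $\sigma(a)\le n_a$ has conditional probability at least $n_a/L$. The failure probability is at most $\prod_a(1-n_a/L)\le\delta$. □

**Lemma 4.3.** *With probability at least $1-1/T$, every epoch $j$ satisfies*
$$\sum_{t\in\mathcal T_j}Q_t\le2hL(1+3\ln T)\max_a\sum_{t\in\mathcal T_j}p_t(a)v_t(a)^2.$$

*Proof.* Generate the run from independent seeds: one for the environment, one permutation per epoch, and in each round a coin, an audit seed and a reward seed. Fix $j$ and condition on all seeds except the permutation $\sigma$ of epoch $j$. This determines whether the epoch occurs, its first round $t_j$, and its distribution $q$.

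Consider the modified run in which epoch $j$ continues until round $T$. In that run, $\sigma$ affects only the held-out actions and rewards and the variables $F,G,\Psi$. None of these is used by the features, the intervals or the logged actions. By induction on $t$, the features, intervals, logged actions and logged rewards do not depend on $\sigma$. Neither do the vectors
$$u_t(a)=\sum_{s=t_j}^t\omega_s(a)v_s(a)^2,\qquad t_j\le t\le T.$$

Apply Lemma 4.2 to each $u_t$ with $\delta=T^{-3}$, and take a union bound over $t$ and $j$. The real run agrees with the modified run through the last round of the epoch, so the inequality holds at that round. Finally, $\omega_s(a)/\sigma(a)=2hp_s(a)$. □

This is the only step that fails for responsive features.

**Lemma 4.4.** *With probability at least $1-1/T$, every epoch $j$ and arm $a$ satisfy*
$$\sum_{t\in\mathcal T_j}p_t(a)v_t(a)^2\le17\big(\gamma_j+k+2\ln(LT^2)+7\big).$$

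*Proof.* Fix $j$, $a$ and a round $t$ of the epoch. For unflagged $\theta$, let $\lambda^\theta$ be $\mu_t(a)$ minus its nearest point in $I_t^\theta(a)$. For flagged $\theta$, let $\lambda^\theta=0$. Put
$$s_1=\sum_\theta q(\theta)\lambda^\theta,\qquad s_2=\sum_\theta q(\theta)(\lambda^\theta)^2,$$
so that $s_1^2\le s_2\le1$.

We claim that $s_2\ge v_t(a)^2/8$. By symmetry, suppose $\mu_t(a)\ge m_t(a)$. Mass at least $1/2$ has $m_t^\theta(a)\le m_t(a)$. Mass at most $1/4$ has $\rho_t^\theta(a)>\rho_t(a)$, and mass less than $1/8$ is flagged at the start of the round. So mass at least $1/8$ has $|\lambda^\theta|\ge v_t(a)$, which proves the claim.

Let $\bar\Psi=\sum_\theta q(\theta)\Psi(\theta,\theta^*,a,b_a^*)$. Its increment $\psi_t$ is $s_2+2s_1\eta_t$ if $a$ is audited, and zero otherwise. By (1), conditionally on the past, $\sigma$ and $x_t$,
$$\mathbb Ee^{-\psi_t}\le e^{2/T}\Big(1-p_t(a)+p_t(a)e^{-s_2/2}\Big)\le e^{2/T}\exp\Big(-\frac{p_t(a)v_t(a)^2}{17}\Big).$$
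The last step uses $1-e^{-v^2/16}\ge v^2/17$ for $v\in[0,1]$. By Ville's inequality, with probability at least $1-1/(LT^2)$, at the end of the epoch
$$\frac1{17}\sum_{t\in\mathcal T_j}p_t(a)v_t(a)^2\le\bar\Psi+2+\ln(LT^2).$$

By Jensen's inequality, $H(\theta^*)\ge e^{\bar\Psi}/(eT^2L|\mathcal B|)$. Hence $\bar\Psi\le\gamma_j+k+\ln(LT^2)+1+\ln32$. A union bound over $j$ and $a$ completes the proof. □

**Lemma 4.5.** *If the interval rule is valid, then with probability at least $1-9/T$ the parameter $\theta^*$ is flagged in at most $S/\Gamma$ epochs.*

*Proof.* Consider an increment of $\Psi(\theta^*,\theta',a,b)$, and write $\lambda=y-z$. The increment equals $2\lambda(r_t-z)-\lambda^2$. If $\mu_t(a)\in I_t^{\theta^*}(a)$, then $\lambda(\mu_t(a)-z)\le0$, because $z$ is the projection of $y$ onto that interval. The increment is then at most $2\lambda\eta_t-\lambda^2$.

Replace each increment in $\sum_{\theta'}q(\theta')Y(\theta^*,\theta')$ by $2\lambda\eta_t-\lambda^2$. The resulting process starts the epoch at 1. By (1), it grows in conditional expectation by a factor of at most $e^{2/T}$ per round. The probability that it reaches $T^2$ in some epoch is therefore at most $e^2/T$.

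Outside this event and the failure of validity, $\theta^*$ is flagged only when $G(\theta^*)\ge\Gamma$. Each such epoch contributes at least $\Gamma$ to $S$. □

**Lemma 4.6.** *Suppose there are $J$ epochs, and $\theta^*$ is flagged in $M$ of them. Then*
$$\frac J{32}+\sum_{j=1}^J\gamma_j\le D+M+1.$$

*Proof.* In Step 3, $z$ lies between $y$ and $m_t^\theta(a)$. So $z\in[0,1]$, and every increment is at most 1. The statistics $\Psi(\theta,\cdot,\cdot,\cdot)$ stop changing once $\theta$ is flagged. Thus $\sum_{\theta'}q(\theta')Y(\theta,\theta')\le eT^2$ for every $\theta$ at all times, and $\sum_{\theta'}q(\theta')H(\theta')\le1$.

Each epoch before the last therefore multiplies the total weight by at most $1-\frac1{16}+\frac1{32}\le e^{-1/32}$. The last epoch multiplies it by at most $e^{1/32}$. Epoch $j$ multiplies $W(\theta^*)$ by $e^{\gamma_j}$ if $\theta^*$ is unflagged, and by at least $e^{\gamma_j}/2$ otherwise. Since $W(\theta^*)$ is at most the total weight,
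$$2^{-D-M}e^{\sum_j\gamma_j}\le e^{-(J-2)/32}.$$
Taking logarithms gives the claim. □

**Theorem 4.1.** *For exogenous or shielded features and any valid interval rule, AUCB satisfies*
$$\mathrm R(T)=O\Big(\mathbb ES+\iota\sqrt{LTD(k+\iota)}\Big).$$

*Proof.* The second term equals $\varepsilon T=\Gamma D$, so the claim is trivial if $\varepsilon>1$. Otherwise $\Gamma\ge1$. Each round is logged with probability $1/2$, so Lemma 4.1 gives
$$\mathrm R(T)\le4\varepsilon T+\mathbb E\Big[8\sum_{t\text{ logged}}\rho_t(\hat a_t)+\sum_t\min\Big\{1,\frac{Q_t}{2\varepsilon}\Big\}\Big].\tag{4}$$
The bracket is at most $9T$. The events of Lemmas 4.3–4.5 fail with total probability at most $11/T$, which contributes $O(1)$.

Suppose all three events hold. By Lemmas 4.5 and 4.6,
$$\Gamma\Big(J+\sum_j\gamma_j\Big)=O(\Gamma D+S).\tag{5}$$
In a logged round, mass at least $\frac14-\frac18$ is unflagged and has $\rho_t^\theta(\hat a_t)\ge\rho_t(\hat a_t)$. Also $G(\theta)\le\Gamma+1$ always. Hence
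$$\sum_{t\text{ logged}}\rho_t(\hat a_t)\le8(\Gamma+1)J.$$
By Lemmas 4.3 and 4.4,
$$\frac1\varepsilon\sum_tQ_t=O\Big(\frac{L\iota^2}{\varepsilon}\sum_j(\gamma_j+k+\iota)\Big)=O\Big(\Gamma\Big(J+\sum_j\gamma_j\Big)\Big).$$
Substitute the last two bounds into (4) and apply (5). □

The cost of not knowing the shared parameter is thus additive. AUCB does not need to know $S$ or $d$.

## 5 Least-Squares Implementation

Let $\beta=k+\iota+2$. For each $\theta$ and $a$, let $\hat b$ minimize $\sum_s(r_s-f(\theta,b,x_{s,a}))^2$ over $b\in\mathcal B$. Here $s$ ranges over the logged plays of $a$ before round $t$. Define
$$\mathcal C_t^\theta(a)=\Big\{b:\sum_s\big(f(\theta,b,x_{s,a})-f(\theta,\hat b,x_{s,a})\big)^2\le2\beta\Big\}.$$
Let $I_t^\theta(a)$ be the smallest interval containing $f(\theta,b,x_{t,a})$ for all $b\in\mathcal C_t^\theta(a)$.

We use Proposition 3 of Russo and Van Roy [2013]. For least-squares confidence sets of this form in a class $\mathcal H$, with squared radius $B$, it bounds the number of plays at which the interval is longer than $\alpha$ by $(4B/\alpha^2+1)\dim_E(\mathcal H,\alpha)$.

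**Lemma 5.1.** *This interval rule is valid, and $S\le1+3\sqrt{\beta dLT}$.*

*Proof.* Fix $a$ and $b$, and let $\lambda_s=f(\theta^*,b,x_{s,a})-\mu_s(a)$. By (1), Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\sum_s(2\lambda_s\eta_s-\lambda_s^2/2)\le\beta\qquad\text{for all }a,b,t.$$
For $b=\hat b$, optimality gives $\sum_s\lambda_s^2\le\sum_s2\lambda_s\eta_s$. Hence $\sum_s\lambda_s^2\le2\beta$, that is, $b_a^*\in\mathcal C_t^{\theta^*}(a)$.

Suppose arm $a$ has $n_a$ logged plays. By the cited proposition, the lengths of its intervals at those plays sum to at most
$$\frac{n_a}T+\int_{1/T}^1\min\{n_a,9\beta d/\alpha^2\}\,\mathrm d\alpha\le\frac{n_a}T+6\sqrt{\beta dn_a}.$$
Halve this, sum over $a$, and apply Cauchy–Schwarz. □

### 5.1 Regret Analysis for Top-1 Selection

**Theorem 5.1.** *For exogenous or shielded features, AUCB with least-squares intervals satisfies*
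$$\mathrm R(T)=O\Big(\sqrt{LT(k+\iota)(d+\iota^2D)}\Big)=\tilde O\Big(\sqrt{LTk(D+d)}\Big).$$

*Proof.* Combine Theorem 4.1 and Lemma 5.1. □

**Corollary 5.1.** *Let rewards in $[0,1]$ have mean*
$$g(\theta^*,x_{t,a})+\langle\phi(\theta^*,x_{t,a}),b_a^*\rangle,$$
*with $\theta^*$ and $b_a^*$ in the unit balls of $\mathbb R^n$ and $\mathbb R^p$. Suppose $|g|\le1$, $\|\phi\|_2\le1$, and both are $\ell$-Lipschitz in $\theta$, with $\ell\ge1$. For exogenous or shielded features, regret $\sqrt{LTp(n+p)}$ is attainable up to powers of $\ln(\ell LT)$.*

*Proof.* Rescale rewards and model by $y\mapsto(y+2)/4$. Let $\Theta$ be a $1/(\ell T)$-net and $\mathcal B$ a $1/T$-net of the two balls. Rounding the parameters moves each rescaled mean by at most $1/T$, and the regret by $O(1)$. We have $D=O(n\ln(\ell T))$ and $k=O(p\ln T)$.

For fixed $\theta$, differences of functions in the class are linear in a bounded $p$-dimensional feature. So $d=O(p\ln T)$ [Russo and Van Roy, 2013]. Apply Theorem 5.1. □

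This covers Lipschitz networks with one embedding or output head per arm, for which the general bound is $\tilde O(\sqrt{LT(n+pL)})$. Taking $p=1$ and $\phi\equiv1$ gives the model of Peng *et al.* [2019] with a nonlinear $g$.

### 5.2 Regret Analysis for Top-K Selection

In the cascading model, the agent shows a list $A$ of $K\le L$ distinct arms. Clicks are independent Bernoulli variables with means $\mu_t(a)$, observed in order up to the first click. The expected reward is $\Phi(A,\mu_t)$, where
$$\Phi(A,u)=1-\prod_{a\in A}(1-u(a)).$$
Regret is measured against the best list in each round. We modify AUCB as follows.

- Replace $\hat a_t$ by the list $\hat A_t$ of the $K$ arms with largest $U_t$, in decreasing order.
- In (2), replace $V_t$ by $V_t(a)$, the maximum of $U_t(a)$ and the $K$-th largest value of $U_t$.
- In logged rounds, update the intervals and $G$ with every observed arm.
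- To audit $a$, put it at the front of $\hat A_t$, dropping the last arm if $a\notin\hat A_t$. Use only the outcome of $a$.
- Set $\varepsilon=\sqrt{ZD/(KT)}$, keeping $\Gamma=Z/\varepsilon$.

**Theorem 5.2.** *For exogenous or shielded features, the modified algorithm has regret $\tilde O(\sqrt{KLTk(D+d)})$.*

*Proof.* Drop the index $t$. Let $o_A(a)$ be the probability that $a$ is observed in list $A$. Telescoping the products gives, for $u\in[0,1]^L$,
$$-\sum_{a\in A}(\mu(a)-u(a))_+\le\Phi(A,u)-\Phi(A,\mu)\le\sum_{a\in A}o_A(a)(u(a)-\mu(a))_+.$$
Take $u(a)=\min\{1,V(a)\}$. Every list the algorithm can play maximizes $\Phi(\cdot,u)$, and (3) holds with $V(a)$ in place of $V$. Hence the played list $A$ costs at most
$$2K\varepsilon+\frac Q{2\varepsilon}+4\sum_{a\in A}o_A(a)\Delta(a).$$
On $\hat A$ we have $\Delta=\rho$, and an audit does not increase the observation probability of any other arm. So Lemma 4.1 holds with the bound
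$$4\sum_{a\in\hat A}o_{\hat A}(a)\rho(a)+(2K+2)\varepsilon+\min\{1,Q/(2\varepsilon)\}.$$
The sum here is the expected total radius of the observed arms in a logged round.

Lemmas 4.2–4.6 are unchanged, with $S$ now summed over observed arms. Whether an arm is observed is independent of its own click, so the proof of Lemma 5.1 gives validity and $S\le K+3\sqrt{\beta dKLT}$.

We may again assume $\varepsilon\le1$, so that $\Gamma\ge Z\ge K$ and $G(\theta)\le\Gamma+K\le2\Gamma$. The failure events contribute $O(K)$. The proof of Theorem 4.1 now gives regret $O(\mathbb ES+\Gamma D)$, where $\Gamma D=K\varepsilon T=\sqrt{KZDT}$. □

We do not claim that the dependence on $K$ is optimal.

## 6 Lower Bounds

In this section $K=1$, and the constructions use Bernoulli rewards with means exactly $\mu_t(a)$.

### 6.1 Exogenous Features

We first show that the product of $k$ and $D$ in Theorem 5.1 is necessary when $k\le D\le L$.

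**Theorem 6.1.** *Let $k\le D$ be positive integers with $D\ge\log_2L$. There is a model with $|\Theta|\le2^D$, $|\mathcal B|\le2^k$ and $d\le k$ on which every agent, for some parameters and exogenous features, has*
$$\mathrm R(T)=\Omega\Big(\frac{1}{\ln(2L)}\min\Big\{T,\sqrt{LT(D+k\min\{D,L\})}\Big\}\Big).$$

*Proof.* An $L$-armed bandit with one uniformly random, slightly better arm forces regret $\Omega(\min\{n,\sqrt{Ln}\})$ in $n$ rounds [Auer *et al.*, 2002]. As in Agarwal *et al.* [2012], take $\min\{T,\lfloor D/\log_2L\rfloor\}$ independent copies of equal length, and let $\theta$ list their best arms. With $|\mathcal B|=1$, this gives $\Omega(\min\{T,\sqrt{LTD/\ln(2L)}\})$.

That bound covers the term $D$. It also proves the whole claim if $L<128$ or $k<10\ln(2L)$. Assume from now on that neither holds.

*Construction.* Use $J=\min\{\lfloor D/\log_2L\rfloor,\lfloor L/2\rfloor,T\}$ phases of $n=\lfloor T/J\rfloor$ rounds, and ignore any remaining rounds. Let $\Theta$ consist of lists of $J$ distinct arms, and let $\mathcal B=\mathbb F_2^k$. In phase $j$, set $x_{t,a}=(j,a,z_t)$, where the $z_t$ are independent and uniform in $\mathbb F_2^k$. Put
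$$f(\theta,b,(j,a,z))=\tfrac12+\zeta\,\mathbf 1\{a=\theta_j\}\chi_b(z),\qquad\chi_b(z)=(-1)^{b\cdot z},$$
where $N=\lceil16n/L\rceil$ and $\zeta=\frac14\min\{1,\sqrt{k/N}\}$.

For fixed $\theta$, differences of these functions take values in $\{0,\pm2\zeta\}$. A pair witnessing independence must therefore agree on all earlier points. The vectors $z$ in an eluder sequence are then linearly independent, so $d\le k$.

Draw $\theta^*$ and the $b_a^*$ independently and uniformly. Fix a phase $j$, and condition on the earlier history and on $\theta_1^*,\dots,\theta_{j-1}^*$. Then $i=\theta_j^*$ is uniform on at least $L/2$ arms, and $b=b_i^*$ is uniform and independent of $i$.

Let $P_i$ be the law of the phase given $i$, and $P_0$ its law when all rewards are fair coins. Let $\tau$ be the round of the $N$-th play of $i$, or the last round of the phase if there is none.

*The first $N$ plays reveal little.* Consider the transcript of the phase through round $\min\{t-1,\tau\}$. Let $\Lambda_b$ be its likelihood ratio under $(i,b)$ relative to $P_0$, and let $\bar\Lambda=2^{-k}\sum_b\Lambda_b$. Given $i$, the posterior of $b$ is $\pi_t(b)=2^{-k}\Lambda_b/\bar\Lambda$.

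Under $P_0$, each play of $i$ multiplies $\Lambda_b^2$ by $1+4\zeta^2$ in conditional expectation. Hence $\mathbb E_0\Lambda_b^2\le(1+4\zeta^2)^N\le e^{k/4}$. Since $\|\pi_t\|_2\le1$,
$$\mathbb E_i\|\pi_t\|_2^2\le\mathbb E_0\big[\bar\Lambda\|\pi_t\|_2\big]=2^{-k}\,\mathbb E_0\Big(\sum_b\Lambda_b^2\Big)^{1/2}\le2^{-k/2}e^{k/8}\le e^{-k/5}.$$

By Parseval's identity, the average of $(\sum_b\pi_t(b)\chi_b(z))^2$ over $z$ is $\|\pi_t\|_2^2$. Use this in the chain rule, together with $\mathrm{kl}(\frac12+y,\frac12)\le4y^2$. For the laws stopped at $\tau$,
$$\mathrm{KL}(P_i^\tau\|P_0^\tau)\le4\zeta^2ne^{-k/5}\le\frac{kL}{64}e^{-k/5}\le\frac L{16}e^{-k/10}\le\frac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

*Regret.* Let $N_i$ count the plays of $i$ in the phase. Averaged over $i$, we have $P_0(N_i\ge N)\le2n/(NL)\le1/8$. This event is determined at $\tau$, so the average of $P_i(N_i\ge N)$ is at most $1/4$. The expected number of plays of $i$ is therefore at most $N-1+n/4\le3n/8$.

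In expectation, the best arms earn at least $\zeta n/2$ above the baseline $n/2$, while the agent earns at most $3\zeta n/8$ above it. Summing over phases gives regret at least $\zeta T/16$.

Either $N=1$ or $N\le32T/(JL)$. In both cases $\zeta T=\Omega(\min\{T,\sqrt{LTkJ}\})$. Moreover, either $J=T$ or $J=\Omega(\min\{D,L\}/\ln(2L))$. Some fixed parameters and features attain the average regret, which completes the proof. □

### 6.2 Responsive Features

**Theorem 6.2.** *For every positive integer $k$, there is a model affine in $b$, with $|\Theta|=L$, $|\mathcal B|=2^k$ and $d\le k$, and a responsive feature rule, such that every agent has, for some parameters,*
$$\mathrm R(T)\ge\tfrac1{32}\min\{T,L\sqrt{kT}\}.$$

*Proof.* Identify both the arms and $\Theta$ with $\mathbb Z_L$. Let $\mathcal B=\{\pm1\}^k$ and $\zeta=\frac18\min\{1,L\sqrt{k/T}\}$. For $j\in[k]$, $u\in\mathbb Z_L$ and $y\in[-1,1]$, put
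$$f(\theta,b,(j,u,y))=\tfrac12+\zeta\,\mathbf 1\{u=\theta\}(b_j-y).$$
Differences again lie in $\{0,\pm2\zeta\}$. Each element of an eluder sequence needs $u=\theta$ and a new $j$, so $d\le k$.

In each round, a user type $(j_t,s_t)$ is drawn independently and uniformly from $[k]\times\mathbb Z_L$. The environment keeps a click statistic $y(j,s,a)$ for each type and arm, initially zero. It shows
$$x_{t,a}=\big(j_t,\ a-s_t,\ y(j_t,s_t,a)\big).$$
After the round, it updates the entry $(j_t,s_t,a_t)$ by
$$y\leftarrow y+2\zeta(1-y^2)(2r_t-1).\tag{6}$$
This is Bayes' rule for the mean of a sign $\xi$ with prior mean $y$, after a click drawn with probability $\frac12+\zeta(\xi-y)$. In particular, all entries stay in $[-1,1]$.

Draw the parameters independently and uniformly. By induction, given $\theta^*$ and the history, the signs $b_{a,j}^*$ are independent with means $y(j,a-\theta^*,a)$. Every arm therefore has conditional mean reward $1/2$. So the rewards are fair coins, the history is independent of $\theta^*$, and the agent earns $T/2$ in expectation.

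In round $t$, consider arm $a=\theta^*+s_t$ and its entry $y=y(j_t,s_t,a)$. All other arms have mean $1/2$. The best arm's expected advantage over $1/2$ is thus
$$\zeta\,\mathbb E(b_{a,j_t}^*-y)_+=\tfrac\zeta2\,\mathbb E(1-y^2).$$
The index of this entry is uniform over the $kL^2$ indices and independent of the table. Since rewards are fair coins, each update (6) adds at most $4\zeta^2$ to the expected sum of squared entries. Hence $\mathbb Ey^2\le4\zeta^2T/(kL^2)\le1/2$, and the regret is at least $\zeta T/4$. □

For $k=1$ and $T\ge L^2$, this one model has minimax regret $\Omega(L\sqrt T)$ with responsive features. With shielded features, Theorem 5.1 gives $\tilde O(\sqrt{LT})$.

### 6.3 Minimax Rates

**Theorem 6.3.** *Let $k\le D$ be positive integers with $D\ge\log_2L$. Consider models with $|\Theta|\le2^D$, $|\mathcal B|\le2^k$ and $d\le D$, and rewards in $[0,1]$ with means exactly $\mu_t(a)$. Up to powers of $\ln(LT)$, the largest minimax regret among these models is*
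$$\min\Big\{T,\sqrt{LT(D+k\min\{D,L\})}\Big\}\quad\text{for exogenous or shielded features,}$$
$$\min\Big\{T,\sqrt{LT(D+kL)}\Big\}\quad\text{for responsive features.}$$

*Proof.* Let $\mathcal F$ be a finite class of $[0,1]$-valued functions containing the true mean. SquareCB with the aggregating algorithm has expected regret $O(\sqrt{LT(1+\ln|\mathcal F|)})$, even for adaptively chosen contexts [Foster and Rakhlin, 2020]. Here $\ln|\mathcal F|\le D+kL$. This gives the second upper bound, and the first when $D>L$. Theorem 5.1 gives the first when $D\le L$.

Theorem 6.1 gives the first lower bound. It also applies to responsive features, and together with Theorem 6.2 it gives the second. □

## 7 Conclusions

Regret of order $\sqrt L$ in semi-parametric bandits needs neither a linear shared model nor additive arm effects. It holds for any finite, well-specified model whose per-arm class has small eluder dimension, provided the features are exogenous or shielded. Without that proviso, click statistics in the features can force regret linear in $L$.

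Two questions remain. AUCB runs in time polynomial in $|\Theta|$ and $|\mathcal B|$, and we do not know whether regression oracles suffice for the same guarantee. Also, the factor $k$ in Theorem 6.1 comes from a nonlinear per-arm class, so the best dependence on the embedding dimension in Corollary 5.1 is not settled here.
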